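# A SHORT PROOF OF THE SECOND-ORDER CHARACTERIZATION OF FULL STABILITY UNDER REDUCIBILITY AND NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constrained problems with $\mathcal C^2$-smooth data and a $\mathcal C^2$-reducible convex constraint set, full stability of a nondegenerate stationary point is known to be equivalent to a positivity condition involving the second-order subdifferential. We give a short direct proof. It uses no earlier characterization of full stability, tilt stability, or strong regularity, and no chain rule for second-order subdifferentials. The central step is to pass to the limit in eigenvectors of Hessians of the augmented Lagrangian as the penalty parameter grows. We also recover the relationship with strong regularity for reducible constraints, and the characterization of full stability in minimax problems with affinely independent active gradients.

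## 1 Introduction

Levy, Poliquin and Rockafellar [8] call a local minimizer fully stable if it stays locally unique and moves in a Lipschitzian way, together with the optimal value, when the parameters change and the objective is tilted. Allowing only tilts gives the tilt stability of [15]. For $\mathcal C^2$-smooth problems satisfying reducibility and nondegeneracy conditions, full stability is characterized by one inequality, which involves the Hessian of the Lagrangian and the second-order subdifferential of the indicator of the constraint set. This is Theorem 3.6 of Mordukhovich and Sarabi [12]. We take it as the main theorem of that paper and reprove it in full.

The proofs known to us pass through other substantial stability theorems. The first, by Mordukhovich, Nghia and Rockafellar [9, Theorem 5.6], relies on the description of strong regularity by uniform quadratic growth [3, Theorem 5.24]. The proof in [12] combines two second-order chain rules, [10, Theorem 3.1] and [14, Theorem 7], with the full rank case [11, Theorem 5.1], which in turn rests on the general criterion of [8]. Recent work treats related equivalences in broader composite settings. Gfrerer and Outrata [7] use subspace containing derivatives and quadratic bundles, apply theorems of [1, 17], and reach tilt stability through a second-order chain rule. Mordukhovich, Tang and Wang [13] use parabolic regularity and second-order calculus.

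Our proof replaces this machinery with a single alternative. Either the limiting Hessians of the augmented Lagrangian are all positive definite for some penalty parameter, or they are not. In the first case, the second-order condition and full stability both follow directly. In the second case, eigenvectors for the least eigenvalues have a limit, and this one vector violates both the second-order condition and tilt stability. Apart from elementary calculus and convex analysis, the proof needs only the four textbook facts stated in Section 2.

Several ingredients are borrowed. The positive definiteness test is Rockafellar's test for strong variational sufficiency [17]. Applying Clarke's inverse function theorem to Karush-Kuhn-Tucker (KKT) systems is a familiar device; see, e.g., Sun [19]. Further credits appear beside the statements. What we have not found in the literature is the eigenvector argument of Lemma 3.3 and its use to settle two implications at once.

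Section 2 collects the tools, and Section 3 contains the proof. We allow a convex outer function in place of an indicator, since this takes no extra work. Sections 4 and 5 deduce the results of [12] on strong regularity (Theorem 4.2 there) and on minimax problems (Theorem 6.2 there). The graphical derivative formulas of [12, Section 5] are not considered.

## 2 Tools from Convex and Nonsmooth Analysis

Our notation follows [18]. Let $\theta\colon\mathbb R^m\to(-\infty,\infty]$ be proper, lower semicontinuous (l.s.c.) and convex, and fix $\bar\lambda\in\partial\theta(\bar z)$. Mordukhovich's *second-order subdifferential* is defined through the limiting normal cone by
$$
q\in\partial^2\theta(\bar z,\bar\lambda)(p)\iff(q,-p)\in N_{\operatorname{gph}\partial\theta}(\bar z,\bar\lambda).
$$
Write $\mathcal G$ for the set of all such pairs $(p,q)$. Write $\mathcal T$ for the *paratingent cone* to $\operatorname{gph}\partial\theta$ at $(\bar z,\bar\lambda)$, which consists of all limits
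$$
(p,q)=\lim_{k\to\infty}\frac{(z_k',\lambda_k')-(z_k,\lambda_k)}{t_k},\tag{2.1}
$$
where $t_k\downarrow0$ and both pairs tend to $(\bar z,\bar\lambda)$ within $\operatorname{gph}\partial\theta$. The sets $\mathcal G$ and $\mathcal T$ are closed. A $\mathcal C^1$-smooth mapping acts on limits of the form (2.1) by its derivative.

For $r>0$ consider the Moreau envelope
$$
e_r(y):=\min_z\Big\{\theta(z)+\frac r2\|y-z\|^2\Big\}.
$$
Put $\bar y_r:=\bar z+\bar\lambda/r$. Let $\mathcal Q_r$ be the set of limits of Hessians $\nabla^2e_r(y_k)$ along sequences $y_k\to\bar y_r$ of points where $\nabla e_r$ is differentiable. We use the following standard facts.

**(F1)** The function $e_r$ is convex and has an $r$-Lipschitz gradient. We have $\lambda\in\partial\theta(z)$ if and only if $\lambda=\nabla e_r(z+\lambda/r)$. Moreover, $e_r(z+\lambda/r)-\|\lambda\|^2/(2r)\le\theta(z)$, with equality when $\lambda\in\partial\theta(z)$. See [18, Theorem 2.26].

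**(F2)** The set $\mathcal Q_r$ is nonempty and compact, and its elements are symmetric with $0\preceq Q\preceq rI$. Its convex hull is Clarke's generalized Jacobian of $\nabla e_r$ at $\bar y_r$, and $\partial^2e_r(\bar y_r,\bar\lambda)(d)\subset\{Qd\mid Q\in\operatorname{co}\mathcal Q_r\}$. As $y,y'\to\bar y_r$,
$$
\nabla e_r(y')-\nabla e_r(y)=Q(y'-y)+o(\|y'-y\|)\quad\text{for some }Q=Q(y,y')\in\operatorname{co}\mathcal Q_r.\tag{2.2}
$$
See [18, Theorems 9.62 and 13.52] and [4, Propositions 2.6.2 and 2.6.5].

**(F3)** Let $F\colon\mathbb R^N\to\mathbb R^N$ be Lipschitz near a point at which every matrix in its generalized Jacobian is nonsingular. Then $F$ has a Lipschitz local inverse there [4, Theorem 7.1.1].

**(F4)** If $\vartheta$ is proper, l.s.c. and convex, $g$ is $\mathcal C^1$-smooth, and $\nabla g(z)$ is surjective, then $\partial(\vartheta\circ g)(z)=\nabla g(z)^*\partial\vartheta(g(z))$ [18, Exercise 10.7].

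The next lemma compares $\mathcal Q_r$ with $\mathcal G$ and $\mathcal T$. Its first two assertions are known; cf. [7, Theorem 2.8].

**Lemma 2.1 (limiting Hessians of the envelope).** *For every $r>0$ the following hold:*

**(i)** *If $Q\in\mathcal Q_r$ and $d\in\mathbb R^m$, then $(d-Qd/r,\,Qd)\in\mathcal G\cap\mathcal T$.*

**(ii)** *If $(p,q)\in\mathcal G$, then $q=Q(p+q/r)$ for some $Q\in\operatorname{co}\mathcal Q_r$.*

**(iii)** *If $q=Q(p+q/r)$ with $Q\in\operatorname{co}\mathcal Q_r$, then $\langle q,p\rangle\ge\langle p,Qp\rangle$.*

**Proof.** By (F1), the linear isomorphism $(y,\lambda)\mapsto(y-\lambda/r,\lambda)$ maps $\operatorname{gph}\nabla e_r$ onto $\operatorname{gph}\partial\theta$. Hence $(p,q)\in\mathcal G$ if and only if $q\in\partial^2e_r(\bar y_r,\bar\lambda)(p+q/r)$, and (ii) follows from (F2).

For (i), let $Q_k=\nabla^2e_r(y_k)\to Q$ with $y_k\to\bar y_r$. At the point of $\operatorname{gph}\nabla e_r$ over $y_k$, the vector $(Q_kd,-d)$ is a regular normal and $(d,Q_kd)$ is a tangent. So at $(\bar y_r,\bar\lambda)$ the vector $(Qd,-d)$ is a limiting normal and $(d,Qd)$ is a paratingent vector. The isomorphism now gives (i).

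In (iii) we have $q-Qp=Qq/r$, and therefore
$$
r\langle q-Qp,p\rangle=\langle q,Qp\rangle=\langle q,(I-Q/r)q\rangle\ge0.\qquad\triangle
$$

## 3 Second-Order Characterization of Full Stability

Consider the problems
$$
\mathcal P(w,v):\qquad\text{minimize }\ \varphi_0(x,w)+\theta(\Phi(x,w))-\langle v,x\rangle\ \text{ over }x\in\mathbb R^n,
$$
where $w$ is a finite-dimensional parameter and $\varphi_0,\Phi$ are $\mathcal C^2$-smooth around $(\bar x,\bar w)$. Let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set when $x$ is restricted to the closed ball $B_\gamma(\bar x)$.

**Definition 3.1 (full and tilt stability).** *The point $\bar x$ is a* fully stable *local minimizer of $\mathcal P(\bar w,\bar v)$ if, for some $\gamma>0$, we have $M_\gamma(\bar w,\bar v)=\{\bar x\}$ and both $M_\gamma$ and $m_\gamma$ are single-valued and Lipschitz around $(\bar w,\bar v)$. It is* tilt stable *if this holds with $w$ fixed at $\bar w$.*

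In either case $\gamma$ may be decreased, since this does not change $M_\gamma$ or $m_\gamma$ near the reference parameter.

With $L(x,w,\lambda):=\varphi_0(x,w)+\langle\lambda,\Phi(x,w)\rangle$, the KKT system of $\mathcal P(w,v)$ is
$$
v=\nabla_xL(x,w,\lambda),\qquad\lambda\in\partial\theta(\Phi(x,w)).\tag{3.1}
$$
Throughout this section $(\bar x,\bar\lambda)$ solves (3.1) for $(\bar w,\bar v)$. We set
$$
\bar z:=\Phi(\bar x,\bar w),\qquad A:=\nabla_x\Phi(\bar x,\bar w),\qquad H:=\nabla^2_{xx}L(\bar x,\bar w,\bar\lambda),
$$
and make the following standing assumption. Corollary 3.6 shows that it holds under the hypotheses of [12].

**(R)** Near $\bar z$ we have $\theta=\vartheta\circ h$, where $\vartheta$ is proper, l.s.c. and convex on $\mathbb R^l$, the mapping $h$ is $\mathcal C^2$-smooth, and $DA$ is surjective for $D:=\nabla h(\bar z)$.

By (F4), for $z$ near $\bar z$ the subgradients $\lambda\in\partial\theta(z)$ and $\mu\in\partial\vartheta(h(z))$ correspond bijectively through the $\mathcal C^1$-smooth formulas
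$$
\lambda=\nabla h(z)^*\mu,\qquad\mu=\big(\nabla h(z)\nabla h(z)^*\big)^{-1}\nabla h(z)\lambda.\tag{3.2}
$$
Let $\bar\mu$ correspond to $(\bar z,\bar\lambda)$. Put $\Psi(x):=h(\Phi(x,\bar w))$ and $\mathcal L(x,\mu):=\varphi_0(x,\bar w)+\langle\mu,\Psi(x)\rangle$. Call $(x,\mu,v)$ a *stationary triple* if
$$
v=\nabla_x\mathcal L(x,\mu)\quad\text{and}\quad\mu\in\partial\vartheta(\Psi(x)).
$$
The first lemma comes from differentiating (3.2).

**Lemma 3.2 (difference quotients of multipliers).**

**(i)** *There is $c>0$ such that $\|q\|\le c(\|p\|+\|A^*q\|)$ for all $(p,q)\in\mathcal T$.*

**(ii)** *If $(Au,q)\in\mathcal T$, then there are $t_k\downarrow0$ and stationary triples $(x_k,\mu_k,v_k)$ and $(x_k',\mu_k',v_k')$, both tending to $(\bar x,\bar\mu,\bar v)$, such that*
$$
(x_k'-x_k)/t_k\to u,\qquad(v_k'-v_k)/t_k\to Hu+A^*q.
$$

**Proof.** Represent $(p,q)\in\mathcal T$ as in (2.1), and define $\mu_k,\mu_k'$ by (3.2). The second formula in (3.2) shows that $(\mu_k'-\mu_k)/t_k$ has a limit $\nu$. The first then gives
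$$
q=Sp+D^*\nu,\quad\text{where }S:=\nabla^2\langle\bar\mu,h\rangle(\bar z).\tag{3.3}
$$
Thus $(DA)^*\nu=A^*q-A^*Sp$. Since $(DA)^*$ is injective, this bounds $\nu$, and (i) follows from (3.3).

Now let $p=Au$. Since $\nabla\Psi(\bar x)=DA$ is surjective, there is a linear map $R\colon\mathbb R^n\to\mathbb R^{n-l}$ such that $\chi(x):=(\Psi(x),R(x-\bar x))$ is a diffeomorphism near $\bar x$. For large $k$ set
$$
x_k:=\chi^{-1}(h(z_k),0),\qquad x_k':=\chi^{-1}(h(z_k'),t_kRu),
$$
and put $v_k:=\nabla_x\mathcal L(x_k,\mu_k)$ and $v_k':=\nabla_x\mathcal L(x_k',\mu_k')$. These triples are stationary, and $(x_k'-x_k)/t_k\to\nabla\chi(\bar x)^{-1}(DAu,Ru)=u$. Since $\nabla^2_{xx}\mathcal L(\bar x,\bar\mu)=H+A^*SA$, we obtain from (3.3) that
$$
(v_k'-v_k)/t_k\to(H+A^*SA)u+A^*D^*\nu=Hu+A^*q.\qquad\triangle
$$

The proof turns on whether the following condition holds.

**(P)** There is $r>0$ such that $H+A^*QA$ is positive definite for every $Q\in\mathcal Q_r$.

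**Lemma 3.3 (limiting eigenvector).** *If (P) fails, then there are a unit vector $u$, a vector $q$, and a number $\alpha\le0$ such that*
$$
Hu+A^*q=\alpha u\quad\text{and}\quad(Au,q)\in\mathcal G\cap\mathcal T.
$$

**Proof.** For each $k\in\mathbb N$ choose $Q_k\in\mathcal Q_k$ such that the least eigenvalue $\alpha_k$ of $H+A^*Q_kA$ is nonpositive, and let $u_k$ be a corresponding unit eigenvector. Since $Q_k\succeq0$, we have $\alpha_k\ge-\|H\|$. Put $q_k:=Q_kAu_k$ and $p_k:=Au_k-q_k/k$. By Lemma 2.1(i) and $0\preceq Q_k\preceq kI$,
$$
(p_k,q_k)\in\mathcal G\cap\mathcal T,\qquad\|p_k\|\le\|A\|,\qquad A^*q_k=\alpha_ku_k-Hu_k.
$$
Lemma 3.2(i) shows that $\{q_k\}$ is bounded. Along a subsequence, $(u_k,q_k,\alpha_k)\to(u,q,\alpha)$ and hence $p_k\to Au$. The claim follows because $\mathcal G\cap\mathcal T$ is closed. $\triangle$

The last lemma says that under tilt stability all nearby stationary points are minimizers. This fact goes back to [15]. We prove it using the conjugate function, a tool also employed for tilt stability in [6, 15].

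**Lemma 3.4 (stationary points are minimizers).** *Let $\bar x$ be tilt stable, and put $M:=M_\gamma(\bar w,\cdot)$. Then $M$ is monotone near $\bar v$, and $x=M(v)$ for every stationary triple $(x,\mu,v)$ close to $(\bar x,\bar\mu,\bar v)$.*

**Proof.** Take $\gamma$ small, and let $f$ equal $\varphi_0(\cdot,\bar w)+\vartheta\circ\Psi$ on $B_\gamma(\bar x)$ and $\infty$ elsewhere. Its conjugate $f^*$ is finite and convex. Near $\bar v$ the mapping $M$ is a continuous selection of $\partial f^*$, so it is monotone. In fact $\partial f^*(v)=\{M(v)\}$ there: if $\xi\in\partial f^*(v)$, then $\langle M(v+ta)-\xi,a\rangle\ge0$ for every $a$ and all small $t>0$, and we let $t\downarrow0$.

Let $\rho>0$ bound $\|\nabla^2_{xx}\mathcal L\|$ on $B_\gamma(\bar x)\times B_1(\bar\mu)$. For a stationary triple $(x,\mu,v)$ close to $(\bar x,\bar\mu,\bar v)$, convexity of $\vartheta$ gives
$$
f(x')-f(x)\ge\mathcal L(x',\mu)-\mathcal L(x,\mu)\ge\langle v,x'-x\rangle-\frac\rho2\|x'-x\|^2\quad\text{for }x'\in B_\gamma(\bar x).\tag{3.4}
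$$
The proximal mapping $(I+\rho\,\partial f^*)^{-1}$ is everywhere defined and nonexpansive, and it sends $\bar v+\rho\bar x$ to $\bar v$. So it sends $v+\rho x$ to a point $v'$ near $\bar v$. With $x':=M(v')$ this means that $v'-v=\rho(x-x')$. Minimality of $x'$ gives $f(x)-f(x')\ge\langle v',x-x'\rangle$. Adding this to (3.4), we get
$$
0\ge\langle v'-v,x-x'\rangle-\frac\rho2\|x-x'\|^2=\frac\rho2\|x-x'\|^2.
$$
Hence $x'=x$ and $v'=v$, that is, $x=M(v)$. $\triangle$

**Theorem 3.5 (characterizations of full stability).** *Let $(\bar x,\bar\lambda)$ solve (3.1) for $(\bar w,\bar v)$, and assume (R). The following are equivalent:*

**(i)** *$\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

**(ii)** *$\bar x$ is a tilt stable local minimizer of $\mathcal P(\bar w,\bar v)$.*

**(iii)** *$\langle u,Hu\rangle+\langle q,Au\rangle>0$ whenever $u\ne0$ and $q\in\partial^2\theta(\bar z,\bar\lambda)(Au)$.*

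**(iv)** *Condition (P) holds.*

*When they hold, the solution map $(w,v)\mapsto(x,\lambda)$ of (3.1) has a single-valued Lipschitz localization around $(\bar w,\bar v,\bar x,\bar\lambda)$.*

**Proof.** Since (i) implies (ii), it suffices to show that (ii) and (iii) fail when (P) fails, and that (i) and (iii) hold when (P) holds.

*Suppose that (P) fails*, and take $u,q,\alpha$ from Lemma 3.3. Then $\langle u,Hu\rangle+\langle q,Au\rangle=\alpha\le0$, so (iii) fails. If (ii) held, Lemmas 3.2(ii) and 3.4 would give $v_k,v_k'\to\bar v$ with
$$
\big(M(v_k')-M(v_k)\big)/t_k\to u,\qquad(v_k'-v_k)/t_k\to\alpha u.
$$
Monotonicity of $M$ would force $\alpha\ge0$, and its Lipschitz continuity would force $\alpha\ne0$. So (ii) fails too.

*Suppose that (P) holds* with parameter $r$. By compactness there is $\sigma>0$ such that $H+A^*QA\succeq\sigma I$ for all $Q\in\mathcal Q_r$, and hence for all $Q\in\operatorname{co}\mathcal Q_r$. By Lemma 2.1(iii),
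$$
\langle u,Hu\rangle+\langle q,Au\rangle\ge\sigma\|u\|^2\quad\text{if }q=Q(Au+q/r)\text{ with }Q\in\operatorname{co}\mathcal Q_r.\tag{3.5}
$$
Together with Lemma 2.1(ii), this proves (iii).

To prove (i), we first solve the KKT system. Define
$$
F(x,y,w):=\big(\nabla_xL(x,w,\nabla e_r(y)),\ \ y-\nabla e_r(y)/r-\Phi(x,w),\ \ w\big).
$$
By (F1), the solutions of $F(x,y,w)=(v,0,w)$ correspond to those of (3.1) through $\lambda=\nabla e_r(y)$ and $y=\Phi(x,w)+\lambda/r$. The mapping $F$ is locally Lipschitz, and it is differentiable exactly when $\nabla e_r$ is differentiable at $y$. So if a matrix in its generalized Jacobian at $(\bar x,\bar y_r,\bar w)$ annihilates $(u,d,\omega)$, then $\omega=0$ and
$$
Hu+A^*q=0,\qquad d=Au+q/r,\qquad q=Qd\quad\text{for some }Q\in\operatorname{co}\mathcal Q_r.
$$
By (3.5) we get $u=0$, so that $Qd=rd$ and $A^*d=0$. Some $Q'\in\mathcal Q_r$ then satisfies $\langle d,Q'd\rangle\ge r\|d\|^2$, and $Q'\preceq rI$ yields $Q'd=rd$. (The same step appears in the proof of [7, Theorem 3.1].) Thus $(0,rd)\in\mathcal T$ by Lemma 2.1(i), and $d=0$ by Lemma 3.2(i). Now (F3) provides the asserted Lipschitz localization $(x(w,v),\lambda(w,v))$.

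It remains to show that $x(w,v)$ is the minimizer. With $\lambda=\lambda(w,v)$, consider the augmented Lagrangian
$$
g(x):=\varphi_0(x,w)-\langle v,x\rangle+e_r\big(\Phi(x,w)+\lambda/r\big)-\|\lambda\|^2/(2r),
$$
whose gradient is $\nabla_xL\big(x,w,\nabla e_r(\Phi(x,w)+\lambda/r)\big)-v$. By (F1), $g$ lies below the objective of $\mathcal P(w,v)$, agrees with it at $x(w,v)$, and has zero gradient there. By (2.2), as $x,x'\to\bar x$ and $(w,v)\to(\bar w,\bar v)$,
$$
\nabla g(x')-\nabla g(x)=(H+A^*QA)(x'-x)+o(\|x'-x\|)\quad\text{for some }Q\in\operatorname{co}\mathcal Q_r.
$$
Hence there is $\gamma>0$ such that $g$ is strongly convex on $B_\gamma(\bar x)$ for all $(w,v)$ near $(\bar w,\bar v)$. For $(w,v)$ close enough to $(\bar w,\bar v)$ it follows that $M_\gamma(w,v)=\{x(w,v)\}$ and $m_\gamma(w,v)=g(x(w,v))$. The latter is Lipschitz because the formula for $g$ is $\mathcal C^1$-smooth in $(x,w,v,\lambda)$. This proves (i). $\triangle$

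Now let $\theta=\delta_\Theta$ be the indicator of a closed convex set $\Theta$, so that $\mathcal P(w,v)$ has the constraint $\Phi(x,w)\in\Theta$. The reducibility and nondegeneracy hypotheses of [12], which come from [3], are as follows.

**(RC)** Near $\bar z$ we have $\delta_\Theta=\delta_\Xi\circ h$, where $\Xi\subset\mathbb R^l$ is closed and convex, $h$ is $\mathcal C^2$-smooth, $D=\nabla h(\bar z)$ is surjective, and the tangent cone $T_\Xi(h(\bar z))$ is pointed.

**(ND)** $A\mathbb R^n+\operatorname{lin}T_\Theta(\bar z)=\mathbb R^m$, where $\operatorname{lin}$ denotes the lineality space.

**Corollary 3.6 (constrained problems; Theorem 3.6 of [12]).** *Let $\theta=\delta_\Theta$, let $(\bar x,\bar\lambda)$ solve (3.1) for $(\bar w,\bar v)$, and assume (RC) and (ND). Then $\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$ if and only if*
$$
\langle u,Hu\rangle+\langle q,Au\rangle>0\quad\text{for all }u\ne0\text{ and }q\in\partial^2\delta_\Theta(\bar z,\bar\lambda)(Au).
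$$

**Proof.** The operator $D$ maps $T_\Theta(\bar z)$ into the pointed cone $T_\Xi(h(\bar z))$, so it annihilates $\operatorname{lin}T_\Theta(\bar z)$. Applying $D$ to (ND) gives $DA\mathbb R^n=\mathbb R^l$. Thus (R) holds, and Theorem 3.5 applies. $\triangle$

## 4 Full Stability and Strong Regularity

Let $\theta=\delta_\Theta$ satisfy (RC). The *reduced KKT system* is (3.1) written for $\delta_\Xi$ and $h\circ\Phi$, with multiplier $\mu$. Formulas (3.2) need only the surjectivity of $D$, so they still define $\bar\mu$.

Following Robinson [16], we call $(\bar x,\bar\lambda)$ *strongly regular* if the solution map $(v_1,v_2)\mapsto(x,\lambda)$ of the linearized system
$$
v_1=H(x-\bar x)+A^*(\lambda-\bar\lambda),\qquad\lambda\in N_\Theta\big(\bar z+A(x-\bar x)+v_2\big)\tag{4.1}
$$
has a single-valued Lipschitz localization around $(0,0,\bar x,\bar\lambda)$. This section uses one more classical result, Robinson's implicit function theorem. It states that strong regularity yields such a localization for (3.1) around $(\bar w,\bar v,\bar x,\bar\lambda)$; see [16] and [3, Theorem 5.13].

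**Theorem 4.1 (stability of KKT systems; Theorem 4.2 of [12]).** *Let $\theta=\delta_\Theta$, let $(\bar x,\bar\lambda)$ solve (3.1) for $(\bar w,\bar v)$, and assume (RC). The following are equivalent:*

**(i)** *$\bar x$ is a fully stable local minimizer of $\mathcal P(\bar w,\bar v)$, and (ND) holds.*

**(ii)** *$\bar x$ is a local minimizer, and the solution map of the reduced KKT system has a single-valued Lipschitz localization around $(\bar w,\bar v,\bar x,\bar\mu)$.*

**(iii)** *$\bar x$ is a local minimizer, and the solution map of (3.1) has such a localization around $(\bar w,\bar v,\bar x,\bar\lambda)$.*

**(iv)** *$\bar x$ is a local minimizer, and $(\bar x,\bar\lambda)$ is strongly regular.*

**Proof.** Formulas (3.2) give (ii)$\iff$(iii), and Robinson's theorem gives (iv)$\implies$(iii).

Assume (i), so that (R) and (P) hold. System (4.1) is the KKT system for the data
$$
\tfrac12\langle x-\bar x,H(x-\bar x)\rangle-\langle A^*\bar\lambda,x\rangle\quad\text{and}\quad\bar z+A(x-\bar x)+v_2,
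$$
with parameter $v_2$ and tilt $v_1$. These data have the same $H,A,\bar z,\bar\lambda$, so they also satisfy (R) and (P). The last assertion of Theorem 3.5 gives (iv).

Finally, assume (ii) and (iii). We obtain (ND) by the relative interior argument used in [12]. Take $\eta\in\ker A^*\cap\operatorname{span}N_\Theta(\bar z)$, and take $\lambda\in\operatorname{ri}N_\Theta(\bar z)$ close to $\bar\lambda$. For small $t$, all pairs $(\bar x,\lambda+t\eta)$ solve (3.1) with $w=\bar w$ and the same $v$ near $\bar v$. Hence $\eta=0$, which is (ND) after taking orthogonal complements.

Thus (R) holds, and by Theorem 3.5 it remains to check tilt stability. This is a standard compactness argument; cf. [2, Theorem 2.4]. Let $s(v)$ be the $x$-component of the localization in (ii) at $w=\bar w$. Suppose that $x$ is a local minimizer of $\mathcal P(\bar w,v)$ with $(x,v)$ near $(\bar x,\bar v)$. Fermat's rule and (F4) give a stationary triple $(x,\mu,v)$, and $\mu$ is near $\bar\mu$ because $\nabla\Psi(\bar x)^*$ is injective. Therefore $x=s(v)$.

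Choose $\gamma$ so small that this applies to all $x\in B_\gamma(\bar x)$ and that $\bar x\in M_{2\gamma}(\bar w,\bar v)$. Every point of $M_\gamma(\bar w,\bar v)$ is then a local minimizer, so $M_\gamma(\bar w,\bar v)=\{\bar x\}$. By compactness, the nonempty sets $M_\gamma(\bar w,v)$ shrink to $\bar x$ as $v\to\bar v$. For $v$ near $\bar v$ they therefore consist of local minimizers and equal $\{s(v)\}$. $\triangle$

## 5 Full Stability in Minimax Problems

Let $\varphi_1,\dots,\varphi_m$ be $\mathcal C^2$-smooth around $(\bar x,\bar w)$, and consider the problems
$$
\text{minimize }\ \max_{1\le i\le m}\varphi_i(x,w)-\langle v,x\rangle\ \text{ over }x\in\mathbb R^n.\tag{5.1}
$$
Let $J$ be the set of indices attaining the maximum at $(\bar x,\bar w)$, and write $a_i:=\nabla_x\varphi_i(\bar x,\bar w)$. The qualification condition (6.12) of [12] says exactly that the vectors $a_i$, $i\in J$, are affinely independent. In this setting (P) can be read off without computing a second-order subdifferential.

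**Theorem 5.1 (minimax problems; Theorem 6.2 of [12]).** *Let the vectors $a_i$, $i\in J$, be affinely independent, and let $\bar v=\sum_{i\in J}\bar p_ia_i$ with $\bar p_i\ge0$ and $\sum_{i\in J}\bar p_i=1$. Then $\bar x$ is a fully stable local minimizer of (5.1) at $(\bar w,\bar v)$ if and only if $\sum_{i\in J}\bar p_i\nabla^2_{xx}\varphi_i(\bar x,\bar w)$ is positive definite on*
$$
\mathcal N:=\{u\in\mathbb R^n\mid\langle a_i,u\rangle\text{ is the same for all }i\in J\text{ with }\bar p_i>0\}.
$$

**Proof.** Inactive functions do not affect (5.1) near $(\bar x,\bar w)$, so we may assume that $J=\{1,\dots,m\}$ and $\bar p_m>0$. Then (5.1) is $\mathcal P(w,v)$ with
$$
\varphi_0:=\varphi_m,\qquad\Phi:=(\varphi_i-\varphi_m)_{i<m},\qquad\theta(z):=\max\{0,z_1,\dots,z_{m-1}\}.
$$
Here $\bar z=0$, $\bar\lambda=(\bar p_i)_{i<m}$, and $H$ is the matrix in the statement. Affine independence makes $A$ surjective, so (R) holds with $h$ the identity.

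The function $\theta$ is the support function of $\Lambda:=\{\lambda\ge0\mid\sum_i\lambda_i\le1\}$. By (F1), $\nabla e_r(y)$ is the projection of $ry$ onto $\Lambda$. Since $\sum_i\bar\lambda_i<1$, this projection has components $r\max\{y_i,0\}$ for $y$ near $\bar y_r$. So $\mathcal Q_r$ consists of the diagonal matrices whose $i$th entry is $r$ if $\bar p_i>0$, and is $0$ or $r$ otherwise. Thus (P) says that, for some $r>0$,
$$
\langle u,Hu\rangle+r\sum_{i:\ \bar p_i>0}\langle a_i-a_m,u\rangle^2>0\quad\text{for all }u\ne0.
$$
The sum vanishes exactly on $\mathcal N$. By compactness of the unit sphere (the Finsler-Debreu lemma [5]), such an $r$ exists if and only if $H$ is positive definite on $\mathcal N$. Theorem 3.5 completes the proof. $\triangle$
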